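# Learning the Fill Value in $\alpha$-Dropout: Label Reversal and a Sharp Threshold for the Dropout Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\alpha$-Dropout, dropped features are filled with a constant during training, and the layer is switched off at test time. We ask whether a richer fill, computed from the surviving features and trained with the output layer, removes the bias of Dropout. For a large dimensional Gaussian mixture and a linear fill, we find the exact test error. If more than half of the features are dropped and the classes are well separated, the classifier labels almost every test point wrongly. We then treat fills of any polynomial order $k$ on arbitrary data with condition number at most $\kappa$. Below the dropout rate $4\kappa/(\kappa+1)^2$ (for $\kappa\ge3$), the bias vanishes exponentially in $k$, uniformly in the dimension. Above it, the worst-case bias grows exponentially, at a rate that we determine exactly.

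## 1. Introduction

Dropout (Srivastava et al., 2014) trains a network on masked features and deploys it on complete ones. For a linear output layer, this biases the weights as a ridge penalty does (Wager et al., 2013; Ayme et al., 2023). Seddik et al. (2020) viewed Dropout as zero imputation and suggested that a better fill might reduce its side effects. They computed the generalization error for a constant fill $\alpha$.

The missing data literature offers much richer fills, trained jointly with the predictor. Rostamizadeh et al. (2011) learn a linear fill, Rockenschaub et al. (2024) iterate it, and Bertsimas et al. (2024) let the regression weights be polynomials in the mask. Such polynomials approximate the optimal predictor exponentially fast in their degree (Le Morvan et al., 2020). The guarantees for the trained models concern test data masked like the training data. For complete test data, it is known that the optimal predictor does not depend on the masking rate (Zhou et al., 2023), but this says nothing about a trained model of finite order. Experiments point in both directions (Rockenschaub et al., 2024; Salvador et al., 2026), and we know of no theory for this case.

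We therefore ask: *does learning the fill remove the bias of Dropout?* We first answer for a linear fill, in the random matrix regime of Seddik et al. (2020). We then answer for all orders and all data distributions, and locate the exact dropout rate beyond which richer fills can be exponentially worse.

*Notation:* $\odot$ is the entrywise product, $\mathbf 1$ the all-ones vector, $A^+$ the pseudo-inverse and $\bar\Phi$ the standard Gaussian tail. For a mask $b$, we write $B=\mathrm{Diag}(b)$.

## 2. Model and Problem Statement

Let $(x,y)\in\mathbb R^p\times\mathbb R$ be centered, with $\Sigma=\mathbb E[xx^\top]$ and $u=\mathbb E[xy]$. Its law may be a population or an empirical distribution. The mask $b$ is independent of $(x,y)$, with i.i.d. $\mathrm{Ber}(\varepsilon)$ entries and $0<\varepsilon<1$. Thus $\varepsilon$ is the probability of *keeping* a feature. We set $\rho=(1-\varepsilon)/\varepsilon$.

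A *fill of order $k$* is a vector
$$\alpha=\alpha_0+M(b)(b\odot x),$$
where $\alpha_0\in\mathbb R^p$ and the entries of the matrix $M(b)$ are polynomials of degree at most $k-1$ ($M=0$ if $k=0$). Order $0$ contains the original $\alpha$-Dropout, order $1$ is linear imputation, and order $k$ contains $k$ rounds of linear re-imputation. The fill and the output layer $w$ are trained together on
$$\mathbb E\Big(y-w^\top\big(b\odot x+(\mathbf 1-b)\odot\alpha\big)\Big)^2. \tag{1}$$
Unlike Seddik et al. (2020), who freeze one mask per sample and add a ridge penalty, we average over masks and add no penalty. At test time $b=\mathbf 1$, so the fill disappears and the output is $w^\top x$.

Problem (1) is not convex, but it reduces to a regression with polynomial weights. Let $\mathcal V_k$ be the space of maps $v:\{0,1\}^p\to\mathbb R^p$ with $v_j(b)=b_jf_j(b)$ and $\deg f_j\le k$. Put
$$J(v)=\mathbb E\big[v(b)^\top\Sigma v(b)-2u^\top v(b)\big].$$

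**Lemma 2.1.** *Suppose that $J$ is strictly convex on $\mathcal V_k$, as it is when $\Sigma\succ0$, and let $v^{(k)}$ be its minimizer. Along every minimizing sequence of (1), $w$ converges to $w^{(k)}\equiv v^{(k)}(\mathbf 1)$.*

For $\Sigma\succ0$, the complete-data solution is $\beta=\Sigma^{-1}u$, and the *bias* is $w^{(k)}-\beta$. It vanishes for $k\ge p-1$, so the question concerns $k\ll p$.

Expressivity is not the obstacle. If $\Sigma$ has condition number at most $\kappa$, we may rescale $x$ so that
$$\Sigma=I-A,\qquad \|A\|\le q\equiv\frac{\kappa-1}{\kappa+1}. \tag{2}$$
The optimal weights for the mask $b$ are $v^{(\infty)}(b)=(B\Sigma B)^+u=\sum_{i\ge0}(BA)^iBu$. As in Le Morvan et al. (2020), truncating this series gives an element of $\mathcal V_k$ within $O(q^k)$ of $v^{(\infty)}$ at every mask, including $\mathbf 1$. Hence the training loss converges exponentially for every $\varepsilon$. What remains to be understood is the element of $\mathcal V_k$ that training selects.

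## 3. Main Results

### 3.1. Deterministic Equivalent for a Linear Fill

**Assumption 3.1** (Growth rate). *The training set is $x_i=y_i\mu+z_i$, $i\le n$, with i.i.d. $z_i\sim\mathcal N(0,I_p)$ and balanced labels $y_i=\pm1$. The law in (1) is its centered empirical distribution. As $n\to\infty$,*

1. *$p/n\to c\in(0,\infty)$;*
2. *$\|\mu\|^2\to\theta\in(0,\infty)$ and $\|\mu\|_\infty\to0$.*

For $\omega>0$, let $Q(\omega)=(\Sigma+\omega I)^{-1}$, and let $D(\omega)>\max(1,c)$ be the larger root of $(D-1)(D-c)=\omega D$. Define
$$\omega_0=\rho,\qquad D_0=D(\omega_0),\qquad \omega_1=\rho\Big(1-\frac c{D_0}\Big),\qquad D_1=D(\omega_1).$$

**Proposition 3.2.** *Under Assumption 3.1, almost surely, $J$ is strictly convex on $\mathcal V_1$ for large $n$, and*
$$\Big\|w^{(1)}-(1-\rho^2)\,Q(\omega_0)u-\rho(1+\rho)^2\,Q(\omega_0)Q(\omega_1)u\Big\|\to0 .$$

A fill with $p^2$ parameters thus acts through two ridge parameters. The coefficient $1-\rho^2$, which governs the large eigenvalues of $\Sigma$, changes sign at $\varepsilon=1/2$.

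### 3.2. Generalization Performance of a Linear Fill

Put $\lambda_1=(1+\rho)^2D_0/c$, $\lambda_0=1-\rho^2-\lambda_1$ and $h_i=\lambda_i/(\theta+D_i)$.

**Theorem 3.3** (Test error). *Under Assumption 3.1, the error of $\mathrm{sign}(x^\top w^{(1)})$ on a new complete sample converges almost surely to $\bar\Phi(m/\sqrt\nu)$, where*
$$m=\frac{\theta(1+\rho)}{\theta+D_0}\left(1-\rho+\frac{\rho(1+\rho)D_0D_1}{(D_0D_1-c)(\theta+D_1)}\right),\qquad 
\nu=(\theta+c)\sum_{i,j=0}^1\frac{h_ih_j\,D_iD_j}{D_iD_j-c}>0 .$$

**Corollary 3.4** (Label reversal). *The limiting error exceeds $1/2$ if and only if*
$$\varepsilon<\frac12\qquad\text{and}\qquad \theta>\theta_c\equiv\frac{\rho(1+\rho)D_0D_1}{(\rho-1)(D_0D_1-c)}-D_1 .$$
*For every $\varepsilon<1/2$ and every $c$, it tends to $1$ as $\theta\to\infty$.*

### 3.3. Fills of Higher Order

The mechanism is easiest to see at the population level of the same mixture.

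**Theorem 3.5** (Isotropic mixture). *Let $\Sigma=I+\mu\mu^\top$, $u=\mu$, $\|\mu\|^2=\theta$ and $r=\frac{(1-\varepsilon)\theta}{1+\varepsilon\theta}$.*

1. *If $r<1$, then $\|w^{(k)}-\beta\|\le C\vartheta^k$, where $C$ and $\vartheta<1$ depend only on $(\varepsilon,\theta)$.*
2. *Suppose that $\mu$ has exactly $N\ge k+2$ nonzero entries, all of the same modulus. Let $K$ be the monic orthogonal (Krawtchouk) polynomial of degree $k+1$ for the law $\mathrm{Bin}(N-1,\varepsilon)$. Then*
$$w^{(k)}=\Big(1-\frac{K(N-1)}{K(-1-N/\theta)}\Big)\beta ,$$
*and the scalar factor tends to $1-(-r)^{k+1}$ as $N\to\infty$.*

The bias therefore vanishes uniformly in $\mu$ exactly when $r<1$, that is, when $\varepsilon>\frac12(1-1/\theta)$. When $r>1$ and $N\to\infty$, even orders give the Bayes classifier and odd orders give its opposite.

To interpret this, note that if a fraction $t$ of the features survives, their optimal weights are $\mu_j/(1+\theta t)$. Training only sees $t$ close to $\varepsilon$, and learns the Taylor polynomial of this function at $\varepsilon$. Switching Dropout off evaluates that polynomial at $t=1$. The pole at $-1/\theta$ decides whether this converges.

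### 3.4. The Critical Dropout Rate

For $\kappa>1$, let
$$\Delta_k(\varepsilon,\kappa)=\sup\frac{\|w^{(k)}-\beta\|}{\|\beta\|},$$
the supremum being over all $p$, all $u\neq0$ and all $\Sigma$ with condition number at most $\kappa$. The pole is now replaced by an ellipse. Define
$$\mathcal E_\kappa=\{t\in\mathbb C:\ |t|+|1-t|=1/q\},\qquad R=\frac{1-\varepsilon}{\mathrm{dist}(\varepsilon,\mathcal E_\kappa)},$$
$$\varepsilon_*(\kappa)=\begin{cases}0,&\kappa\le2,\\[2pt] \dfrac{\kappa-2}{2(\kappa-1)},&2\le\kappa\le3,\\[8pt] \Big(\dfrac{\kappa-1}{\kappa+1}\Big)^2,&\kappa\ge3.\end{cases}$$

**Theorem 3.6** (Sharp threshold).

1. *If $\varepsilon>\varepsilon_*(\kappa)$, then $R<1$ and $\Delta_k\le C\vartheta^k$, where $C$ and $\vartheta<1$ depend only on $(\varepsilon,\kappa)$.*
2. *If $\varepsilon<\varepsilon_*(\kappa)$, then $\limsup_{k}\Delta_k^{1/k}=R>1$. This remains true if the supremum is restricted to two-class Gaussian mixtures.*

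Part 1 does not follow from the convergence of the training loss, which gives the test mask a weight of only $\varepsilon^p$. Its proof rests on a weighted norm estimate in the spirit of Combes & Thomas (1973). Part 2 uses free probability and Montel's theorem to place poles just outside any point of $\mathcal E_\kappa$. Complex analysis also governs the different problem of population recovery from erasures, which has a transition at rate $1/2$ (Polyanskiy et al., 2017).

## 4. Examples

The following values are computed from the formulas above.

**Reversal in large dimension.** Take $\varepsilon=1/4$, $c=1/16$ and $\|\mu\|=5$, as in Figure 1 of Seddik et al. (2020), but with $\|\mu\|_\infty\to0$. Then $\theta_c\approx2.02$ and $m/\sqrt\nu\approx-4.99$, against $+5$ for the Bayes rule. The test error exceeds $0.99999$. For $\varepsilon=1/4$ and $c\ge7$, the bound $D_i>c$ gives $\theta_c<0$, so reversal occurs at every signal strength.

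**Reversal in small dimension.** For $k=1$, $K$ is a parabola with axis $(N-1)\varepsilon+\frac12-\varepsilon$. So $w^{(1)}$ is a negative multiple of $\beta$ exactly when $(N-2)(1-2\varepsilon)>1+N/\theta$. For $\mu=(2,2,-2,-2,0,\dots,0)$, used in Figure 2 of the same paper, this means $\varepsilon<3/16$.

**Safe rates.** If $|2\varepsilon-1|\le q$, then $R=\sqrt\rho\,(\kappa-1)/(2\sqrt\kappa)$. The customary rate $1/2$ is subcritical only for $\kappa<3+2\sqrt2$. For $\kappa=100$, the critical dropout rate is about $3.9\%$.

## 5. Conclusion and Discussion

A learned fill removes the bias of Dropout when few features are dropped, and can amplify it exponentially otherwise. Any dropout rate up to $1/2$ is safe for the isotropic mixture, but no positive rate is safe for all covariances. The training loss gives no warning, since it decreases with the order on both sides of the threshold.

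Our results concern unpenalized minimizers over all fills of a given order. In Theorem 3.5(2), the advantage in training loss over order $0$ vanishes as $N\to\infty$, so weight decay or early stopping may select other solutions. We leave these cases open, as well as weight-tied architectures of order $k\ge2$ and the boundary $\varepsilon=\varepsilon_*(\kappa)$.

## A. Proofs

Let $\psi_j=(b_j-\varepsilon)/\varepsilon$ and $\psi_S=\prod_{j\in S}\psi_j$. These functions are orthogonal, and $\mathbb E\psi_S^2=\psi_S(\mathbf 1)=\rho^{|S|}$. Let $P_j^{(k)}$ be the orthogonal projection onto $\{b_jf:\deg f\le k\}$. For $j\notin S$, it acts on $\mathrm{span}(\psi_S,\psi_{S\cup j})$ as multiplication by $b_j$ if $|S|\le k$, and as zero otherwise. Thus
$$P_j^{(k)}\psi_S=\varepsilon\,1_{|S|\le k}\,(\psi_S+\psi_{S\cup j}),\qquad P_j^{(k)}\psi_{S\cup j}=\rho\,P_j^{(k)}\psi_S . \tag{3}$$
For $k\le\infty$, the minimizer $v^{(k)}\in\mathcal V_k$ is characterized by
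$$P_j^{(k)}\big(\Sigma v^{(k)}-u\big)_j=0\quad\text{for all }j. \tag{4}$$
Throughout, $t(z)=\varepsilon+(1-\varepsilon)z$. Under $\mathrm{Ber}(t(z))$ masks, $\psi_S$ has mean $(\rho z)^{|S|}$.

### A.1. Proof of Lemma 2.1

The output in (1) is $v(b)^\top x+w^\top((\mathbf 1-b)\odot\alpha_0)$, where
$$v_j(b)=b_j\Big(w_j+\sum_iw_i(1-b_i)M_{ij}(b)\Big).$$
Thus $v\in\mathcal V_k$ and $v(\mathbf 1)=w$. By centering, the loss equals $\mathbb Ey^2+J(v)+\mathbb E\big(w^\top((\mathbf 1-b)\odot\alpha_0)\big)^2$.

A polynomial of degree at most $k$ that vanishes at $\mathbf 1$ can be written $\sum_i(1-b_i)f_i$ with $\deg f_i\le k-1$. So every $v\in\mathcal V_k$ for which $v(\mathbf 1)$ has no zero entry is realized. These $v$ are dense, so the infimum of (1) is $\mathbb Ey^2+J(v^{(k)})$. Strict convexity forces $v\to v^{(k)}$ along minimizing sequences. $\square$

### A.2. Proof of Proposition 3.2

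**Random matrix input.** With $Z=[z_1,\dots,z_n]$ and $\mathbf y$ the label vector,
$$u=\mu+\tfrac1nZ\mathbf y,\qquad \Sigma=uu^\top+\Sigma_\circ,\qquad \Sigma_\circ=\tfrac1nZ\big(I-\tfrac1n\mathbf 1\mathbf 1^\top-\tfrac1n\mathbf y\mathbf y^\top\big)Z^\top .$$
The Wishart matrix $\Sigma_\circ$ is orthogonally invariant and independent of $u$. Almost surely, $\|u\|^2\to\theta+c$, $\mu^\top u\to\theta$, $\|u\|_\infty\to0$, $\|\Sigma\|=O(1)$ and $\max_{i,j}|\Sigma_{ij}-\delta_{ij}|\to0$.

By the Marčenko–Pastur law, $\frac1p\mathrm{Tr}(\Sigma_\circ+\omega I)^{-1}$ converges to the positive solution of $1/g=\omega+1/(1+cg)$, which is $1/(D(\omega)-c)$. By concentration on the sphere and a union bound, $(\Sigma_\circ+\omega I)^{-1}$ may be replaced by this scalar, up to a uniform $o(1)$, in all bilinear forms in $u$, $\mu$ and the coordinate vectors. The Sherman–Morrison formula then gives
$$\max_j\Big|Q(\omega)_{jj}-\frac1{D(\omega)-c}\Big|\to0,\quad \mu^\top Q(\omega)u\to\frac{\theta}{\theta+D(\omega)},\quad u^\top Q(\omega)u\to\frac{\theta+c}{\theta+D(\omega)}. \tag{5}$$

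**A priori bound.** Write $v_j=b_j(a_j+\sum_{i\ne j}W_{ji}\psi_i)$, where $W$ has zero diagonal, and let $\tilde W=W+\mathrm{Diag}(a)$. Since $b_j=\varepsilon(1+\psi_j)$, orthogonality gives
$$\frac{J(v)}{\varepsilon^2}=a^\top\Sigma a+\rho\|\Sigma^{1/2}\tilde W\|_F^2+\rho^2\sum_{i\ne j}\big(\Sigma_{jj}W_{ji}^2+\Sigma_{ij}W_{ij}W_{ji}\big)-\frac2\varepsilon u^\top a .$$
The sum is $(1+o(1))\|W\|_F^2$. Moreover, $\|\Sigma^{1/2}\tilde W\|_F\ge(1-o(1))\|a\|-\|\Sigma\|^{1/2}\|W\|_F$. Hence the quadratic part dominates a fixed positive multiple of $\|a\|^2+\|W\|_F^2$. This proves strict convexity, and shows that $\|a\|+\|W\|_F=O(1)$ at the minimizer.

**Stationarity.** Let $d_j=(\Sigma\tilde W)_{jj}$, let $\Sigma_{\rm d}$ be the diagonal part of $\Sigma$, and put $\xi=d+\rho\Sigma_{\rm d}a$. Differentiating in $a$ and in $W$ gives
$$\Sigma a+\rho d=(1+\rho)u,\qquad(\Sigma+\rho\Sigma_{\rm d})\tilde W=\mathrm{Diag}(\xi)-\rho\,\Sigma\odot W^\top, \tag{6}$$
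where the diagonal of the second equation is the definition of $\xi$.

Since $\|\Sigma\odot W^\top\|_F\to0$, we have $\tilde W=Q(\omega_0)\mathrm{Diag}(\xi)+o(1)$ in Frobenius norm. Taking diagonals and using (5) gives $\xi=(D_0-c)a+o(1)$ in Euclidean norm. Hence $d=\gamma a+o(1)$, with $\gamma=D_0-c-\rho=1-c/D_0$. The first equation in (6) becomes
$$a=(1+\rho)Q(\omega_1)u+o(1).$$

**Evaluation at $\mathbf 1$.** The term $\Sigma\odot W^\top$ is not negligible when applied to $\mathbf 1$, but it satisfies the exact identity $(\Sigma\odot W^\top)\mathbf 1=d-\Sigma_{\rm d}a$. So (6) yields
$$(\Sigma+\rho\Sigma_{\rm d})\tilde W\mathbf 1=(1-\rho)d+2\rho\Sigma_{\rm d}a.$$
Therefore
$$w^{(1)}=(1-\rho)a+\rho\tilde W\mathbf 1=\Big[(1-\rho)I+\rho\big((1-\rho)\gamma+2\rho\big)Q(\omega_0)\Big]a+o(1).$$
Substitute $a$, and use $Q(\omega_1)=Q(\omega_0)+\rho(1-\gamma)Q(\omega_0)Q(\omega_1)$ in the first term. $\square$

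### A.3. Proof of Theorem 3.3 and Corollary 3.4

The test error of $w$ is $\bar\Phi(\mu^\top w/\|w\|)$. Since $\omega=D-1-c+c/D$, we have $\omega_i-\omega_j=(D_i-D_j)(1-c/(D_iD_j))$. The resolvent identity and (5) give
$$u^\top Q(\omega_i)Q(\omega_j)u\to\frac{(\theta+c)D_iD_j}{(D_iD_j-c)(\theta+D_i)(\theta+D_j)} .$$
For $i=j$, this follows by differentiating the last limit in (5), which is legitimate by convexity in $\omega$. The limit of $\mu^\top Q(\omega_0)Q(\omega_1)u$ is the same with $\theta$ in place of the factor $\theta+c$. Proposition 3.2 thus gives $\mu^\top w^{(1)}\to m$.

The proposition can also be written $w^{(1)}=\sum_i\lambda_iQ(\omega_i)u+o(1)$, so $\|w^{(1)}\|^2\to\nu$. Finally,
$$\nu=(\theta+c)\sum_{l\ge0}c^l\big(h_0D_0^{-l}+h_1D_1^{-l}\big)^2>0,$$
because $D_0\ne D_1$ and $h_1\ne0$.

The corollary follows from the sign of $m$, and from $m\to1-\rho^2$ and $\nu\to0$ as $\theta\to\infty$. $\square$

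### A.4. Proof of Theorem 3.5

**Part 1.** Let $f^{(k)}=1-\mu^\top v^{(k)}$ and $T_k=\sum_j\mu_j^2P_j^{(k)}$. By (4),
$$v_j^{(k)}=\mu_jP_j^{(k)}f^{(k)},\qquad (I+T_k)f^{(k)}=1 .$$
For $s\ge1$, put $\|\sum_Sf_S\psi_S\|_s=\sum_Ss^{|S|}|f_S|$. By (3), $\|P_j^{(k)}\|_s\le1+s$.

Consider a column of $T_k$. Each term that raises the degree, and each term that lowers it, is matched by an equal positive contribution to the diagonal. The raising terms have total mass at most $\varepsilon\theta$. The triangle inequality therefore gives, for all $k\le\infty$,
$$\|(I+T_k)f\|_s\ge\big(1-\varepsilon\theta(s-1)\big)\|f\|_s .$$
Since $r<1$, we may choose $s$ with $s_0\equiv\max(1,\rho)<s<1+1/(\varepsilon\theta)$. The operator $P_j^{(\infty)}-P_j^{(k)}$ vanishes in degrees at most $k$, so its norm from $\|\cdot\|_s$ to $\|\cdot\|_{s_0}$ is at most $C(s_0/s)^k$. From
$$f^{(k)}-f^{(\infty)}=(I+T_k)^{-1}(T_\infty-T_k)f^{(\infty)}$$
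we obtain $\|v_j^{(k)}-v_j^{(\infty)}\|_{s_0}\le C|\mu_j|(s_0/s)^k$. We conclude with $|f(\mathbf 1)|\le\|f\|_{s_0}$.

**Part 2.** The zeros of $K$ lie in $[0,N-1]$, so $K_0\equiv K(-1-N/\theta)\ne0$. The identity
$$\Big(1+\frac{\theta(1+l)}N\Big)\varphi(l)=1-\frac{K(l)}{K_0}$$
defines a polynomial $\varphi$ of degree $k$. Let $l_j$ count the kept coordinates, other than $j$, in the support of $\mu$. Set $v_j=b_j\mu_j\varphi(l_j)$.

On $\{b_j=1\}$ we have $(u-\Sigma v)_j=\mu_jK(l_j)/K_0$. For $\mu_j\neq0$, this is orthogonal to every polynomial of degree at most $k$ in $(b_i)_{i\neq j}$, since the conditional mean of such a polynomial given $l_j$ has degree at most $k$ in $l_j$. So (4) holds, and $w^{(k)}=\varphi(N-1)\mu$. As $\beta=\mu/(1+\theta)$, this is the stated formula.

The zeros of $K$ are $N\varepsilon+O(\sqrt N)$ for fixed $k$, by convergence of the standardized binomial moments to the Gaussian ones. Hence $K(N-1)/K_0\to(-r)^{k+1}$. $\square$

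### A.5. Proof of Theorem 3.6: Upper Bounds

**The threshold.** The signs of $R-1$ and of $\max_{|z|=1}(|t(z)|+|1-t(z)|)-1/q$ agree. On $|z|=1$,
$$(1-\varepsilon)|t|^2+\varepsilon|1-t|^2=1-\varepsilon,$$
and $Y=|1-t|^2$ ranges over $[0,4(1-\varepsilon)^2]$. The sum $|t|+|1-t|$ is concave in $Y$, with unconstrained maximum $1/\sqrt\varepsilon$ at $Y=(1-\varepsilon)^2/\varepsilon$. Its maximum on the circle is thus $1/\sqrt\varepsilon$ for $\varepsilon\ge1/4$, and $3-4\varepsilon$ otherwise. Comparing with $1/q$ gives $\varepsilon_*(\kappa)$.

**Lifting.** Normalize as in (2), so that (4) reads $v_j=P_j^{(k)}(Av+u)_j$. Let $e_0,e_1$ be the standard basis of $\mathbb C^2$ and $\Omega=e_0^{\otimes p}$. For Laurent series $F(z)=\sum_lF_lz^l$ with values in $(\mathbb C^2)^{\otimes p}$, use the $L^2$ norm on the circle $|z|=s$,
$$|F|_s^2=\sum_ls^{2l}\|F_l\|^2 .$$
Let $\Pi_k$ be the orthogonal projection onto the powers $l\le k$, with $\Pi_\infty=I$.

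Fix $\eta>0$. Define a linear map $\mathcal L$ by letting $\mathcal L\psi_S$ be the tensor with factor $z(\rho e_0+\frac\eta\varepsilon e_1)$ at the positions in $S$, and $e_0$ elsewhere. Then
$$f(\mathbf 1)=\sum_{l=0}^{\deg f}\big\langle\Omega,(\mathcal Lf)_l\big\rangle. \tag{7}$$
With $t=t(z)$, let $U_j$ contract the $j$-th factor against the row $\big(1,\frac{1-t}{\eta z}\big)$. Let $V_j$ insert $te_0+\eta ze_1$ as the $j$-th factor. For $j\notin S$, the series $U_j\mathcal L\psi_S$ is homogeneous of degree $|S|$ in $z$, and
$$U_j\mathcal L\psi_{S\cup j}=\rho\,U_j\mathcal L\psi_S,\qquad V_jU_j\mathcal L\psi_S=\varepsilon\,\mathcal L(\psi_S+\psi_{S\cup j}).$$
Comparison with (3) gives $\mathcal LP_j^{(k)}=V_j\Pi_kU_j\mathcal L$. Apply $\mathcal L$ coordinatewise, and put $F^{(k)}=\mathcal Lv^{(k)}$ and $\mathcal P_k=\bigoplus_jV_j\Pi_kU_j$. We obtain
$$F^{(k)}=\mathcal P_k\big(AF^{(k)}+u\,\Omega\big). \tag{8}$$

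**Norm of $\mathcal P_k$.** On $z=se^{i\phi}$, set $X=|t|^2$, $Y=|1-t|^2$ and $h=\eta^2s^2$. The operators $V_j^*V_j$ and $U_jU_j^*$ are multiplication by $X+h$ and by $1+Y/h$. Hence $|V_j\Pi_kU_j|_s^2$ is the spectral radius of the product of the compressions of these two multipliers to the range of $\Pi_k$.

Both multipliers are affine in $\cos\phi$. Their compressions are therefore the same affine functions of a single self-adjoint contraction, the compression of $\cos\phi$. By the spectral theorem, for every $k\le\infty$,
$$|\mathcal P_k|_s^2\le\Lambda(s,\eta)^2\equiv\max_{\phi}\Big(X+Y+h+\frac{XY}h\Big).$$
The bracket is convex in $h$. It is concave in $\cos\phi$, because $X$ increases and $Y$ decreases with $\cos\phi$. The minimax theorem gives
$$\inf_{\eta>0}\Lambda(s,\eta)=\max_{|z|=s}\big(|t|+|1-t|\big).$$
So for each $s<1/R$ there is an $\eta$ with $q\Lambda(s,\eta)<1$. For this choice, (8) gives $|F^{(k)}|_s\le C\|u\|\le2C\|\beta\|$, uniformly in $k\le\infty$, $p$ and $\Sigma$.

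**The case $R>1$.** By (7), $\|w^{(k)}\|\le C(k+2)s^{-k-1}\|\beta\|$ for each $s<1/R$. Hence $\limsup\Delta_k^{1/k}\le R$.

**The case $R<1$.** Choose $\eta$ with $q\Lambda(1,\eta)<1$. By continuity, the same $\eta$ works for two radii $1<s_0<s$. By (8),
$$F^{(\infty)}-F^{(k)}=(I-\mathcal P_kA)^{-1}(\mathcal P_\infty-\mathcal P_k)\big(AF^{(\infty)}+u\,\Omega\big).$$
The maps $U_j,V_j$ are bounded on both circles, and $|(I-\Pi_k)F|_{s_0}\le(s_0/s)^k|F|_s$. Thus
$$|F^{(\infty)}-F^{(k)}|_{s_0}\le C(s_0/s)^k\|\beta\|.$$
Since $s_0>1$, the Cauchy–Schwarz inequality in (7) gives the same bound for $\|w^{(k)}-\beta\|$, up to a constant. $\square$

### A.6. Proof of Theorem 3.6: Lower Bound

Fix $s>1/R$. It suffices to show that $\limsup\Delta_k^{1/k}\ge1/s$. The open disc $\mathbb D=\{t(z):|z|<s\}$ contains a nonreal point $t_0$ outside $\mathcal E_\kappa$. This point lies on $\mathcal E_{\kappa'}$ for some $\kappa'\in(1,\kappa)$.

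Call a *block* a pair $(\Gamma,\zeta)$, where $\Gamma$ is a symmetric matrix of some size $p_0$ with spectrum in $[1,\kappa']$, and $\zeta\in\mathbb R^{p_0}$ is a unit vector. Associate with it the polynomial
$$\sigma(t)=\mathbb E_{b\sim\mathrm{Ber}(t)}\big[\zeta^\top(B\Gamma B)^+\zeta\big].$$
It is nonconstant, since $\sigma(0)=0<\sigma(1)$.

**Step 1: for some block, $\sigma(\mathbb D)$ meets the ray $\big(-\infty,-1/(\kappa-\kappa')\big)$.** Let $\bar\lambda=(\kappa'-1)|t_0|$. Then $(\kappa'-1)|1-t_0|=1+\kappa'-\bar\lambda$, and $1<\bar\lambda<\kappa'$ because $t_0$ is not real.

Let $\Gamma$ have Haar distributed eigenvectors and eigenvalues in $\{1,\kappa'\}$, with $\frac1{p_0}\mathrm{Tr}\,\Gamma\to\bar\lambda$. Put
$$\sigma_{p_0}(t)=\frac1{p_0}\mathbb E_{\Gamma,\,b\sim\mathrm{Ber}(t)}\mathrm{Tr}(B\Gamma B)^+ .$$
Direct sums show that block polynomials form a convex set. Now $\sigma_{p_0}$ is an average over a compact set of block polynomials of degree at most $p_0$. By Carathéodory's theorem, it is itself a block polynomial.

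Fix $t\in(0,1)$. The matrices $B$ and $\Gamma$ are asymptotically free (Collins & Śniady, 2006), and the nonzero eigenvalues of $B\Gamma B$ lie in $[1,\kappa']$. So $\sigma_{p_0}(t)$ has a limit $\sigma_\infty(t)$. Let $\Psi_\Gamma(z)$ and $\Psi_{B\Gamma B}(z)$ be the integrals of $z\lambda/(1-z\lambda)$ against the limiting spectral laws, for $z<0$. Multiplicativity of the $S$-transform (Voiculescu, 1987) states that
$$\Psi_{B\Gamma B}^{-1}(x)=\frac{1+x}{t+x}\,\Psi_\Gamma^{-1}(x),\qquad -t<x<0.$$
As $z\to-\infty$, $\Psi_{B\Gamma B}(z)=-t-\sigma_\infty/z+O(z^{-2})$. Letting $x\downarrow-t$ gives $\Psi_\Gamma(-\sigma_\infty/(1-t))=-t$, that is,
$$\kappa'\sigma_\infty^2+\big(\bar\lambda-(1+\kappa')t\big)\sigma_\infty-t(1-t)=0 .$$
The discriminant is a quadratic in $t$ with leading coefficient $(\kappa'-1)^2$. Its values at $0$ and $1$ are $\bar\lambda^2$ and $(1+\kappa'-\bar\lambda)^2$. These three data identify it, and so
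$$\big(2\kappa'\sigma_\infty+\bar\lambda-(1+\kappa')t\big)^2=(\kappa'-1)^2(t-t_0)(t-\overline{t_0}). \tag{9}$$

Suppose that all the $\sigma_{p_0}$ omit the ray on $\mathbb D$. They are bounded at $\varepsilon$, so by Montel's theorem a subsequence converges to a holomorphic function on $\mathbb D$. This function satisfies (9) on a real interval, hence on $\mathbb D$. But a square cannot have a simple zero at $t_0$. This proves the claim.

Fix such a block. By the open mapping theorem, there is an open interval $\Theta\subset(0,\kappa-\kappa')$ such that $1+\theta\sigma(t(z))$ has a zero in $|z|<s$ for every $\theta\in\Theta$.

**Step 2: many copies of the block.** For $\theta\in\Theta$, consider the two-class Gaussian mixture with noise covariance $I_G\otimes\Gamma$ and means $\pm\mu$, where $\mu=\sqrt{\theta/G}\,(\zeta,\dots,\zeta)$. Then $u=\mu$, and $\Sigma=I_G\otimes\Gamma+\mu\mu^\top$ has spectrum in $[1,\kappa]$. We compute the limit of $\mu^\top w^{(k)}$ as $G\to\infty$, with $k$ fixed.

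For a function $\varphi$ of the mask of one block, let $T^{(\ell)}\varphi=\zeta^\top v$, where $v$ minimizes $\mathbb E[v^\top\Gamma v-2\varphi\,\zeta^\top v]$ over the space $\mathcal V_\ell$ of that block. Put $T^{(-1)}=0$, and write $T^{(\ell)}1=\sum_{|S|\le\ell+1}\tau_S^{(\ell)}\psi_S$.

Let $b^g$ be the mask of the $g$-th copy, and let $f=1-\mu^\top v^{(k)}$. Decomposing (4) according to the mask variables outside each copy gives
$$\Big(I+\frac\theta G\sum_{g=1}^GT_g\Big)f=1,\qquad T_g\big(\psi_S\,\varphi(b^g)\big)=\psi_S\cdot\big(T^{(k-|S|)}\varphi\big)(b^g),$$
where $S$ is disjoint from copy $g$.

By uniqueness, $f$ is symmetric in the copies, and it has degree at most $k+1$. For $G>k$, such polynomials have the basis
$$\chi_\pi=G^{-a}\sum_{g_1,\dots,g_a\text{ distinct}}\ \prod_{i=1}^a\psi_{S_i}(b^{g_i}).$$
Here $\pi=\{S_1,\dots,S_a\}$ ranges over the multisets of nonempty subsets of $\{1,\dots,p_0\}$ with $|\pi|\equiv\sum_i|S_i|\le k+1$. This index set does not depend on $G$, and $\chi_\pi(\mathbf 1)\to\rho^{|\pi|}$.

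In $G^{-1}\sum_gT_g\chi_\pi$, the terms with $g\in\{g_1,\dots,g_a\}$ contribute $O(1/G)$ to each coordinate in this basis. The matrix of $G^{-1}\sum_gT_g$ therefore converges to that of
$$\chi_\pi\mapsto\sum_S\tau_S^{(k-|\pi|)}\chi_{\pi\cup\{S\}},$$
where adjoining the empty set leaves $\pi$ unchanged. The limit is triangular. Its diagonal entries are $0$ when $|\pi|=k+1$, and otherwise satisfy
$$0\le\tau_\emptyset^{(\ell)}=\max_{v\in\mathcal V_\ell}\mathbb E\big[2\zeta^\top v-v^\top\Gamma v\big]<\zeta^\top\Gamma^{-1}\zeta=\sigma(1). \tag{10}$$
The inequality is strict because $v(0)=0$.

We may thus pass to the limit in the linear system. By downward induction on $|\pi|$, the limiting solution with right-hand side $\chi_\pi$ has value $\rho^{|\pi|}E_{k-|\pi|}$ at $\mathbf 1$, where
$$E_{-1}=1,\qquad E_\ell+\theta\sum_{i=0}^{\ell+1}\sigma_{\ell,i}\,E_{\ell-i}=1,\qquad \sigma_{\ell,i}=\rho^i\sum_{|S|=i}\tau_S^{(\ell)}. \tag{11}$$
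In particular, $1-\mu^\top w^{(k)}\to E_k$. On the other hand, $1-\mu^\top\beta=1/(1+\theta\sigma(1))$ and $\|\beta\|\le\|\mu\|=\sqrt\theta$. Hence
$$\delta_k\equiv E_k-\frac1{1+\theta\sigma(1)}\qquad\text{satisfies}\qquad|\delta_k|\le\theta\,\Delta_k(\varepsilon,\kappa). \tag{12}$$

**Step 3: the pole does not cancel.** For $\ell\ge p_0-1$, the degree constraint within a block is void, so $\sum_i\sigma_{\ell,i}z^i=\sigma(t(z))$. By (11), the $\delta_\ell$ then obey a homogeneous linear recurrence, and
$$\sum_{\ell\ge-1}\delta_\ell\,z^{\ell+1}=\frac{H(z)}{1+\theta\sigma(t(z))} \tag{13}$$
for some $H\in\mathbb C(\theta)[z]$.

The denominator has degree one in $\theta$, with coprime coefficients. It is therefore irreducible in $\mathbb C[\theta,z]$, and by Gauss's lemma in $\mathbb C(\theta)[z]$. If it divided $H$, then $\delta_\ell$ would vanish identically in $\theta$ for large $\ell$. But by (10) and (11), $E_\ell$ has no pole at $\theta=-1/\sigma(1)$, so $\delta_\ell$ has one.

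The numerator and denominator of (13) are thus coprime. By Bézout's identity, they have no common zero for all but finitely many $\theta$. Choose such a $\theta$ in $\Theta$. By Step 1, the series (13) has radius of convergence less than $s$. Hence $\limsup|\delta_k|^{1/k}>1/s$, and (12) completes the proof. $\square$
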